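# Social Learning with Misspecified Agents and a Platform: A Characterization and a Detail-Free Remedy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Can a platform restore social learning when agents have misspecified models and it does not know what those models are? The platform sees only anonymous actions and commits to what each agent is privately told about them. Agents have finitely many types, hold fixed models, and want to match a finite state. I assume that signal log likelihood ratios are integrable, and that agents expect each action to be most common among uninformed people in the state where it is correct. I first show that actions alone reveal every statistic of a truthful survey of beliefs of all orders. This yields a characterization, exact when private beliefs are atomless, of the classes of environments in which one policy makes learning correct in probability. Surveys must identify the state, and no agent's model of a false state may replicate the truth. As a consequence, a single policy, depending only on the number of states, works for almost every profile of beliefs about the population, however inaccurate, provided agents interpret their own signals correctly on average. Applications cover level-k reasoning, partisan bias and misperceived preferences.

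KEYWORDS: Social learning, model misspecification, information design, wisdom of crowds

## 1 Introduction

A consumer choosing between products rarely sees earlier purchases directly. She sees what a platform reports about them, and she interprets the report using her own view of the earlier buyers. That view may be badly mistaken. She may take imitation for independent judgment, or suppose that others share her tastes. The platform seems poorly placed to help. It does not know which product is better, what consumers have privately heard, what they want, or what they believe about each other.

Bohren and Hauser (2018, 2021) describe what happens when such agents see the whole history. Small errors are harmless as long as information keeps arriving. Large errors can produce incorrect learning, permanent disagreement or endless cycles. Their results raise the question of whether these failures can be repaired, and how much one must know about the errors to repair them.

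This paper answers that question for a platform whose only instrument is disclosure. It cannot pay agents, question them or observe their payoffs. It announces a rule for sending private messages, and each agent applies Bayes' rule within her own fixed model. There are finitely many types and states, and agents want to match the state. I maintain an integrability condition and an alignment condition. The latter says that agents expect each action to be most common, among people with no social information, in the state where it is correct.

The first result (Theorem 1) is that actions reveal as much as a truthful survey. Such a survey could ask each agent how strongly she favors each action, what answers she expects from others in each state, what she expects them to say to that question, and so on. The platform can estimate every statistic of this survey. It does so by moving agents' beliefs in a controlled way, although it knows neither the state nor their models.

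The second result (Theorem 2) characterizes when learning can be repaired. Take any class of environments that the platform considers possible. One policy makes learning correct in probability throughout the class if two conditions hold. Survey statistics must identify the state within the class, and no agent's model of a false state may reproduce all of the true survey statistics. When private beliefs are atomless, both conditions are also necessary. Coarse actions impose no further constraint, and neither does agents' distrust of the platform's inference.

The third result (Theorem 3) gives one policy that depends only on the number of states. Suppose that agents interpret their own signals correctly on average. Then, for any priors, stakes, signal distributions and population shares, this policy makes learning correct for almost every profile of beliefs about the population. These beliefs need not be near the truth, individually or on average. The policy needs neither unbounded signals nor agents who ignore the history.

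I then consider strategic, signal and preference misspecification. For each I give a policy for a class of environments defined without an exceptional null set.

**Related Literature.** The model descends from Banerjee (1992), Bikhchandani, Hirshleifer, and Welch (1992) and Smith and Sørensen (2000). The types framework is that of Bohren and Hauser (2018, 2021). Their robustness theorem keeps the observation structure fixed and requires small errors. Frick, Iijima, and Ishii (2020, 2023) show that in other settings even small errors can destroy learning. Here the observation structure is designed and the errors can be large.

In existing work on disclosure, the designer typically knows the environment or sees evidence directly. Sgroi (2002) withholds the history from early agents, a device I also use. Brandl, Huang, and Jain (2026) study the speed of learning by correctly specified agents under disclosure and transfers. In Kremer, Mansour, and Perry (2014), Che and Hörner (2018), Immorlica, Mao, Slivkins, and Wu (2026) and Koh and Li (2026), the designer observes rewards or other evidence. Li and Lin (2024) learn a receiver's prior from her actions, using signals conditioned on the state.

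The closest results on aggregation without knowledge of the information structure use surveys. Prelec, Seung, and McCoy (2017) recover the state from reported answers and predictions. Chen, Mueller-Frank, and Pai (2026) allow any finite number of states and misspecified predictions, provided the average error is small relative to the difference between states. Theorem 3 uses no reports and puts no such bound on errors about the population. It also ensures that agents believe the conclusion.

Several ingredients have precedents. The message probabilities have the form of the exponential mechanism of McSherry and Talwar (2007). The induced belief plays the role of Lewbel's (2000) special regressor, and the identification step resembles those for random coefficient choice models (Ichimura and Thompson 1998). Bergemann, Morris, and Takahashi (2017) distinguish hierarchies through behavior in mechanisms. Theorem 3 uses the idea that beliefs generically determine preferences (Crémer and McLean 1988; Neeman 2004). Separating hypotheses by countable unions of closed sets follows Dembo and Peres (1994).

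Section 2 presents the model, and Section 3 derives behavior and defines surveys. Section 4 contains the main results, Section 5 the applications, and Section 6 concludes. Proofs are in the Appendix.

## 2 The Framework

### 2.1 The Model

**States and Actions.** The state $\omega$ lies in $\Omega=\{1,\dots,N\}$, where $N\ge2$. Agents $t=1,2,\dots$ each choose one action $a_t\in\Omega$.

**Signals and Types.** Agent $t$ has a private type $\theta_t$, drawn from a distribution $\pi$ on a finite set $\Theta$, and a private signal $z_t$, drawn from $F^\omega$. All draws are independent given the state.

A *nonsociable* type plays a fixed function of her signal. This covers noise and autarkic types. The remaining types are *sociable*. They form the set $\Theta_S$, and $\pi(\Theta_S)>0$. Sociable type $i$ has a full-support prior $p_i$. She earns $u_i(\omega)>0$ if her action equals the state $\omega$, and zero otherwise. She breaks ties in favor of the lowest action.

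**Models of Inference.** Sociable type $i$ believes that types are drawn from $\hat\pi_i\in\Delta(\Theta)$ and that signals are drawn from $\hat F_i^\omega$ in state $\omega$. All true and subjective signal distributions are mutually absolutely continuous. Since the types in the support of $\hat\pi_i$ have models of their own, this specifies beliefs of all orders. Define type $i$'s *bias* $c_i$ and her *evidence* $\zeta_i(z)$ by

$$c_{i,\omega}=\log\frac{u_i(\omega)p_i(\omega)}{u_i(1)p_i(1)},\qquad \zeta_{i,\omega}(z)=\log\frac{d\hat F_i^\omega}{d\hat F_i^1}(z).$$

Both lie in $\mathcal Y=\{y\in\mathbb R^N:y_1=0\}$.

**Environments and Worlds.** An *environment* lists all of these primitives. Its *true worlds* are the distributions $\mu^\omega=\pi\otimes F^\omega$ of type and signal. Its *subjective worlds* are $\hat\mu_i^\omega=\hat\pi_i\otimes\hat F_i^\omega$ for $i\in\Theta_S$. A world is always understood together with its environment. Let $\phi_a(\mu)$ be the probability that an agent drawn from world $\mu$ chooses $a$ when she has no social information.

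I maintain two assumptions throughout.

**Assumption 1** (Aligned Forecasts). *For all $i\in\Theta_S$ and $v\ne\omega$, $\phi_\omega(\hat\mu_i^\omega)>\phi_\omega(\hat\mu_i^v)$.*

**Assumption 2** (Integrable Evidence). *Each $\zeta_j$ is integrable under every true and subjective signal distribution.*

An environment is *$K$-regular* if the gaps in Assumption 1 are at least $1/K$ and $E|c_j+\zeta_j|\le K$ for every $j\in\Theta_S$ under each of these distributions. Every environment is $K$-regular for all large $K$.

**Disclosure.** The platform observes the *record* of past messages and actions. A *policy* specifies, for each date $t$, a finite message set and a distribution of the message $m_t$ given the record. The policy is commonly known. Agent $t$ sees only the date, her type, her signal and $m_t$.

A policy is *consistent* with an environment if, at each date, every message has positive probability in every subjective world. The policies constructed below are consistent with every environment, so Bayes' rule always applies.

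### 2.2 Discussion of Model

With $N=2$, this is the two-action framework of Bohren and Hauser (2018), with heterogeneous priors and without public signals. The payoff specification then covers all preferences under which each action is strictly best in its own state. Assumption 1 follows from their alignment and adequate information assumptions.

For larger $N$, both the payoff specification and Assumption 1 are restrictions. Assumption 1 holds, for example, if sociable types know the signal distributions, all uninformed agents choose the state of highest likelihood, and each state is sometimes the unique such state.

Nothing requires subjective worlds to resemble true ones. As in the original framework, agents learn about the state and do not revise their models.

## 3 Action Choices and Beliefs

**The Individual Decision Problem.** Call $y=c_i+\zeta_i(z)$ a sociable agent's *index*. Let $\alpha(x)$ be the lowest coordinate at which $x\in\mathbb R^N$ is maximal. After message $m$ at date $t$, she chooses

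$$\alpha\big(y+\ell_i^t(m)\big),\qquad\text{where}\quad \ell^t_{i,\omega}(m)=\log P_{\hat\mu_i^\omega}(m_t=m). \tag{1}$$

Here $P_\mu$ is the law of play when agents are drawn from $\mu$. Since $\ell_i^t$ depends only on behavior before date $t$, (1) defines play recursively.

**Surveys.** For a vector-valued function $S$ of worlds, type $i$'s *forecast* of $S$ is

$$\hat S_i=\big(S(\hat\mu_i^1),\dots,S(\hat\mu_i^N)\big).$$

For a function $g$ of an agent's type $\theta$ and signal, write $\langle g\rangle_\mu=E_\mu[g\,\mathbb 1\{\theta\in\Theta_S\}]$.

**Definition 1** (Survey Statistics). *The* statistics *form the smallest family of real functions of worlds that contains $\phi_1,\dots,\phi_N$ and, for every finite vector $S$ of statistics, also contains*

*(a) $g(S)$ for every continuous $g$, and*

*(b) $\mu\mapsto\langle g(y,\hat S_\theta)\rangle_\mu$ for every bounded continuous $g$.*

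*Two worlds are* equivalent, *written $\mu\sim\mu'$, if all statistics agree on them.*

One use of (b) describes the joint distribution of indices and forecasts of behavior. A second use describes forecasts of that distribution, and so on. Every statistic is bounded. Statistics do not refer to the names of types, so equivalent worlds may belong to different environments.

## 4 Asymptotic Learning

### 4.1 Asymptotic Learning Outcomes

Learning is *correct* in an environment if, for every sociable $i$ with $\pi(i)>0$ and all $v\neq\omega$,

$$\ell^t_{i,\omega}(m_t)-\ell^t_{i,v}(m_t)\to\infty\quad\text{in probability under }P_{\mu^\omega}. \tag{2}$$

Sociable agents then become certain of the true state, and their probability of choosing it tends to one.

**Definition 2** (Remedy). *A* remedy *for a class $\mathcal C$ of environments is one policy that is consistent with each environment in $\mathcal C$ and makes learning correct in each.*

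The class describes what the platform knows. Agents need not believe that the environment belongs to it.

### 4.2 Asymptotic Learning Characterization

**What Actions Reveal.** An *experiment* is a policy for finitely many dates under which every message has positive probability after every record.

**Theorem 1.** *Maintain Assumptions 1 and 2. For every statistic $S$, every $K$ and every $\varepsilon>0$, there are an experiment and a function $\tilde S$ of its record such that*

$$P_\mu\big(|\tilde S-S(\mu)|>\varepsilon\big)\le\varepsilon$$

*in every world $\mu$, true or subjective, of every $K$-regular environment.*

The proof is an induction. The platform can estimate $\phi$ by leaving many agents uninformed. Suppose it can estimate $S$. It then shows a new agent a flag with probability proportional to $\exp h(\tilde S)$, for a function $h$ of its choice. The estimate is accurate in her subjective worlds as well as in the true one. She therefore assigns the flag a log likelihood close to $h(S(\hat\mu_i^\omega))$ in state $\omega$, up to a constant.

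The platform has thus shifted her index by a known function of her unknown forecast. Varying $h$ traces out the joint distribution of indices and forecasts of $S$, which is the next level of the survey.

**Learning Results.** The characterization uses two conditions. The first concerns true worlds only.

**Definition 3** (Identified). *A class $\mathcal C$ is* identified *if there is a sequence $V_n$ of $\mathbb R^N$-valued statistics with the following property. For every environment in $\mathcal C$ and every $\omega$, $V_n(\mu^\omega)$ converges to a vector whose $\omega$th coordinate is strictly the largest.*

**Definition 4** (Refutable). *An environment is* refutable *if $\hat\mu_i^v\not\sim\mu^\omega$ for all $v\ne\omega$ and all sociable $i$ with $\pi(i)>0$.*

Refutability fails only when some type's model of a false state gets every statistic exactly right. Say that private beliefs are *atomless* if $\zeta_{j,\omega}-\zeta_{j,v}$ has an atomless distribution for all $j\in\Theta_S$ and $v\ne\omega$.

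**Theorem 2.** *Let $\mathcal C$ be any class of environments satisfying Assumptions 1 and 2.*

1. **Sufficiency.** *If $\mathcal C$ is identified and its environments are refutable, then $\mathcal C$ has a remedy. Under this remedy, the convergence in (2) also holds almost surely outside a random set of dates of density zero.*
2. **Necessity.** *If $\mathcal C$ has a remedy, then its environments are refutable. If in addition private beliefs are atomless throughout $\mathcal C$, then $\mathcal C$ is identified.*

Given Theorem 1, identification lets the platform learn the state. It must still convince agents, who may believe that its method is invalid. It therefore announces its verdict together with the survey statistics it has measured. With a small probability it instead makes a random announcement, tilted toward states whose actions were popular among uninformed agents.

By refutability, an agent can reconcile the announced statistics with a false state only by treating the announcement as random. By alignment, even a random announcement is strong evidence for the state that it names. She accepts the verdict whether or not she believes the statistics.

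For countable classes, atoms do not matter and identification takes a simple form.

**Corollary 1.** *A countable class satisfying Assumptions 1 and 2 has a remedy if and only if its environments are refutable and no two of its true worlds that belong to different states are equivalent.*

### 4.3 A Detail-Free Remedy

Some link between agents' models and the truth is unavoidable. With two states, exchanging $F^1$ and $F^2$ while keeping all models fixed exchanges the two true worlds. No policy works in both environments. I use the following link.

**Definition 5.** *Signals are* interpreted correctly on average *if, for all $v\neq\omega$,*

$$\sum_{i\in\Theta_S}\pi(i)\int\log\frac{d\hat F_i^\omega}{d\hat F_i^v}\,dF^\omega>0. \tag{3}$$

Each integral is the drift of type $i$'s log likelihood ratio if she could observe everyone's signals (Berk 1966). Condition (3) holds if sociable types know the signal distributions. It also allows many agents to be so biased that they would mislearn from the signals themselves. It does not involve priors, stakes or beliefs about the population.

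**Theorem 3.** *For each $N$, there is a policy with the following property. Fix all primitives other than the subjective type distributions. Suppose that Assumption 2 holds and that signals are interpreted correctly on average. Then learning is correct for Lebesgue almost every profile $(\hat\pi_i)_{i\in\Theta_S}\in\Delta(\Theta)^{\Theta_S}$ that satisfies Assumption 1.*

By (3), average evidence points to the true state. The platform, however, measures the index, which is evidence plus an unknown bias. It recovers each type's bias from what that type expects of people who share her forecasts. Generically, she believes that their indices are distributed like her own. However wrong her signal model is, it is the model from which she computes her own index, and this internal consistency determines her bias. The platform subtracts the biases and averages what remains.

### 4.4 Discussion of Results

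**The Null Set Cannot Be Removed.** Let $N=2$. Signals are normal with variance one and mean $-1/2$ in state 1 and $1/2$ in state 2. Everyone is of one sociable type, who knows this, so $\zeta_2(z)=z$. She believes that everyone else is an autarkic type who follows the sign of the signal.

Compare the environment in which her bias toward state 2 is $-1/2$ with the one in which it is $1/2$. Her index is standard normal in state 2 of the first and in state 1 of the second, and her forecasts are the same in both. These two worlds are equivalent. By Corollary 1, no policy serves both environments, although (3) holds in each.

**Observation Networks Are Not Enough.** Let $N=2$, with binary signals of known accuracy $2/3$. There are three types: an unbiased sociable type, an autarkic type who follows her signal, and a noise type who always plays 1. The noise type has share $3/4$. The sociable type assigns probability at least $0.99$ to the autarkic type. Suppose each agent observes the actions of some set of predecessors fixed in advance.

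Given any earlier observations, the sociable type assigns action 2 a probability in $[0.66,0.67]$ in state 2 and in $[0.33,0.34]$ in state 1. An observed 2 multiplies her odds on state 2 by at most $2.04$, and an observed 1 multiplies them by at most $0.52$. The true conditional probability of action 2 is at most $1/4$, so the expected multiplier is at most $0.9$. Hence (2) fails in state 2 on every network, even one tailored to the environment. The policy of Theorem 3 works for almost all of these models.

**Limits of the Remedy.** The platform needs commitment and control over all social information. It keeps experimenting on a vanishing share of agents, so (2) is weaker than the almost sure convergence studied by Bohren and Hauser. The experiments may be very long, and I claim no rate of learning.

## 5 Applications

The null set in Theorem 3 can contain models of independent interest, such as those in which types share one misperception or overlook their own existence. Theorem 2 covers many of these directly. Each proposition below uses its own policy, and Assumptions 1 and 2 remain in force.

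### 5.1 Strategic Misspecification

Level-k reasoning, cognitive hierarchies and correlation neglect are errors about how others reason. In the level-k application of Bohren and Hauser (2018), beliefs almost surely cycle or end in disagreement. If the platform knows agents' common prior and stakes, one policy removes all such failures.

**Proposition 1** (Known Bias). *Fix $c\in\mathcal Y$. There is a remedy for the class of refutable environments in which every sociable type has bias $c$ and signals are interpreted correctly on average. This class contains every environment in which sociable types have bias $c$ and know the signal distributions.*

### 5.2 Signal Misspecification

Severe partisan bias can violate (3). Bohren and Hauser (2018, Theorem 5) show that a correctly specified type still learns in their setting. The platform can extend this to all sociable types, without knowing which agents are correct or how rare they are.

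**Proposition 2** (One Correct Type). *There is a remedy for the class of refutable environments in which some sociable type $i$ with $\pi(i)>0$ has $\hat\pi_i=\pi$ and $\hat F_i^\omega=F^\omega$ for all $\omega$.*

### 5.3 Preference Misspecification

Under the false consensus effect or pluralistic ignorance, agents misjudge how common each preference is. Suppose they know which preferences exist. The platform then needs no knowledge of preferences, even if everyone makes the same large error.

**Proposition 3** (Unknown Preferences). *There is a remedy for the class of all environments in which sociable types know the signal distributions, private beliefs are atomless, and $\pi$ and every $\hat\pi_i$ have full support.*

## 6 Conclusion

In the environments studied here, a platform that controls disclosure can learn from actions whatever a truthful survey would reveal. It can pass its conclusion on to any sociable agent whose model does not exactly disguise a false state as the true one. When agents interpret their own signals correctly on average, almost all errors about other people can be overcome without knowing them in advance. Two questions remain open: how quickly this can be done, and whether it can be done when agents are themselves uncertain about their models.

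## A Appendix: Proofs

Distances in Euclidean spaces use the supremum norm.

### A.1 Proof of Theorem 1

Fix $K$. In this subsection, "world" means a world of a $K$-regular environment. Call a bounded function of worlds *estimable* if it satisfies the conclusion of Theorem 1 for every $\varepsilon$.

Experiments can be run on disjoint blocks of agents, with each message depending only on the record of its own block. By (1), behavior in a block is then the same as if the block stood alone, and blocks are independent in every world. It follows that finite vectors of estimable functions are estimable. So are continuous functions of such vectors, and uniform limits of estimable functions. The vector $\phi$ is estimable: send a constant message to many agents and apply Chebyshev's inequality.

It remains to treat operation (b) of Definition 1. Let $S$ be an estimable vector with values in a compact box $B$, and take its estimates to lie in $B$. By appending coordinates, assume that the first $N$ coordinates of $S$ are $\phi$. Lemma 1 shifts beliefs, Lemma 2 measures the response, and Lemma 3 shows that these responses determine the joint distribution of indices and forecasts.

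**Lemma 1** (Prescribed Shifts). *Let $h:B\to\mathbb R$ be continuous and let $\eta>0$. There is an experiment whose last agent receives a message $b\in\{0,1\}$ with the following properties. The probability of $b=1$ is bounded away from zero across worlds. After $b=1$, a sociable agent of type $i$ chooses $\alpha(x+e_i)$, where $x_\omega=y_\omega+h(S(\hat\mu_i^\omega))$ and $|e_i|\le\eta$.*

*Proof.* Estimate $S$ to within $\delta$ with probability at least $1-\delta$. Send $b=1$ with probability $\rho\exp h(\tilde S)$, where $\rho=\frac12\exp(-\max h)$. Since $h$ is bounded and uniformly continuous, for small $\delta$ every world $\mu$ satisfies

$$|\log P_\mu(b=1)-\log\rho-h(S(\mu))|\le\eta.$$

Apply this to the worlds $\hat\mu_i^\omega$ and use (1). The constant $\log\rho$ does not affect the choice. □

Define

$$B_K=\{(s^1,\dots,s^N)\in B^N: s^\omega_\omega\ge s^v_\omega+1/K\text{ for all }v\neq\omega\},\qquad X=(\mathcal Y\times B_K)\sqcup\Omega.$$

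Describe a sociable agent by $(y,\hat S_\theta)$ and a nonsociable agent by her action. Each world $\mu$ then induces a distribution $\nu_\mu$ on $X$. It belongs to

$$\mathcal N=\Big\{\nu\in\Delta(X):\int_{\mathcal Y\times B_K}|y|\,d\nu\le K\Big\}.$$

This set is tight and weakly closed, so it is weakly compact.

For bounded measurable $h$ and $r>0$, let $\tau$ be uniform on $[-r,r]^N$ and put

$$x_\omega(\tau)=y_\omega+h(s^\omega)+\tau\cdot s^\omega,\qquad f_{h,r,a}(y,s)=\Pr\big(\alpha(x(\tau))=a\big).$$

The inner product uses the first $N$ coordinates of $s^\omega$. On $\Omega\subset X$, put $f_{h,r,a}(a')=\mathbb 1\{a'=a\}$.

For $v\ne\omega$, the coefficient of $\tau_\omega$ in $x_\omega(\tau)-x_v(\tau)$ is at least $1/K$. This difference therefore has a density bounded by $K/(2r)$, and

$$\Pr(\text{two coordinates of }x(\tau)\text{ are within }\delta)\le N^2K\delta/r. \tag{4}$$

In particular, $f_{h,r,a}$ is continuous when $h$ is. Also, $f_{h_n,r,a}\to f_{h,r,a}$ pointwise whenever $h_n\to h$ pointwise.

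**Lemma 2** (Estimable Responses). *For continuous $h$, the function $\mu\mapsto\int f_{h,r,a}\,d\nu_\mu$ is estimable.*

*Proof.* Fix $\eta>0$. Divide $[-r,r]^N$ into finitely many equal cubes with centers $\tau_j$, so small that $|(\tau-\tau_j)\cdot s|\le\eta$ for $\tau$ in cube $j$ and $s\in B$. Apply Lemma 1 to the function $s\mapsto h(s)+\tau_j\cdot s$. Let $q_j(\mu)$ be the probability that the last agent chooses $a$ given $b=1$. It is estimable by independent repetition, because the probability of $b=1$ is bounded away from zero.

The last agent's type and signal are independent of $b$. If she is sociable, then for every $\tau$ in cube $j$ she maximizes a vector within $2\eta$ of $x(\tau)$. Her action is $\alpha(x(\tau))$ unless two coordinates of $x(\tau)$ are within $4\eta$. By (4), the average of the $q_j(\mu)$ is within $4N^2K\eta/r$ of $\int f_{h,r,a}\,d\nu_\mu$ in every world. Let $\eta\to0$. □

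**Lemma 3** (Responses Determine the Population). *If $\nu,\nu'\in\mathcal N$ give the same integral to $f_{h,r,a}$ for all continuous $h$, all $r>0$ and all $a$, then $\nu=\nu'$.*

*Proof.* Let $\sigma=\nu-\nu'$. Call closed boxes $A_1,\dots,A_N\subset B$ *ordered* if, whenever $v\ne\omega$, every point of $A_\omega$ has a larger $\omega$th coordinate than every point of $A_v$. Ordered boxes are disjoint. Fix such boxes, and let $A=\prod_\omega A_\omega$.

For $\xi\in\mathbb R^N$, put $h_\xi=\sum_\omega\xi_\omega\mathbb 1_{A_\omega}$. This is a pointwise limit of continuous functions, so dominated convergence gives

$$\int f_{h_\xi,r,1}\,d\sigma=0\qquad\text{for all }\xi\text{ and }r. \tag{5}$$

Suppose that $s\in B_K$ has an entry in every $A_\omega$. It then has exactly one entry in each. The entry in $A_\omega$ has the largest $\omega$th coordinate, so it is $s^\omega$. Hence $s\in A$. Consequently, at each point of $X$ outside $\mathcal Y\times A$, the integrand in (5) is independent of at least one coordinate of $\xi$.

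Take a difference of (5) in each of $\xi_1,\dots,\xi_N$ in turn. This $N$-fold difference eliminates the integrand outside $\mathcal Y\times A$. Call $\xi$ *generic* if $|\sigma|(y_\omega=\xi_1-\xi_\omega)=0$ for all $\omega\ge2$. This excludes countably many values of each $\xi_1-\xi_\omega$. For generic $\xi$, as $r\to0$ the integral over $\mathcal Y\times A$ tends to

$$D(\xi)=\sigma\big(s\in A,\ y_\omega<\xi_1-\xi_\omega\text{ for all }\omega\ge2\big).$$

Thus the $N$-fold difference of $D$ vanishes over every rectangle with generic vertices.

Differencing $D$ in $\xi_2,\dots,\xi_N$ gives, up to sign, the $\sigma$-measure of the event that $s\in A$ and $y$ lies in a bounded box. Changing $\xi_1$ translates that box along the diagonal. Since the last difference vanishes, the translation leaves the measure unchanged. Let $\xi_1\to\infty$ through values that keep the vertices generic. Because $\sigma$ is finite, the measure is zero. Such boxes determine finite signed measures on $\mathcal Y$, so $\sigma(y\in Y,\ s\in A)=0$ for every Borel set $Y$.

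Every point of $B_K$ has a neighborhood in $B^N$ that is a product of ordered boxes. Closed sub-boxes of ordered boxes are ordered, and their products form a $\pi$-system generating the Borel sets of that neighborhood. Finitely many such neighborhoods cover $B_K$, so $\sigma$ vanishes on $\mathcal Y\times B_K$. Finally, $\sigma(\{a\})=\int f_{0,r,a}\,d\sigma=0$ for each $a\in\Omega$. □

**Proof of Theorem 1.** For continuous $h$, the functions $\nu\mapsto\int f_{h,r,a}\,d\nu$ are continuous on the compact set $\mathcal N$. By Lemma 3 they separate its points. For bounded continuous $g$, the function $\nu\mapsto\int_{\mathcal Y\times B_K}g\,d\nu$ is also continuous. By the Stone–Weierstrass theorem, it is a uniform limit of polynomials in finitely many of the former functions. By Lemma 2, $\langle g(y,\hat S_\theta)\rangle_\mu$ is therefore estimable. Induction on Definition 1 completes the proof. □

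### A.2 Proofs of Theorem 2 and Corollary 1

Lemma 4 reduces surveys to countably many statistics. Lemma 5 shows that behavior depends on nothing else. Lemma 6 gives a criterion for identification. Let $H=[0,1]^{\mathbb N}$, with the product topology.

**Lemma 4** (A Complete List). *There is a sequence $\mathbf S=(S_1,S_2,\dots)$ of $[0,1]$-valued statistics, beginning with $\phi$, with the following properties. Let $Q(\mu)$ be the finite measure on $\mathcal Y\times H^N$ that gives the distribution of $(y,\hat{\mathbf S}_\theta)$ on the event $\theta\in\Theta_S$.*

1. *If $\mathbf S(\mu_n)\to\mathbf S(\mu)$, then $Q(\mu_n)\to Q(\mu)$ weakly.*
2. *$\mu\sim\mu'$ if and only if $\mathbf S(\mu)=\mathbf S(\mu')$.*

*Proof.* For each $d$, fix a countable family of continuous $[0,1]$-valued functions on $\mathcal Y\times\mathbb R^{dN}$ that determines weak convergence of finite measures. Start with $\phi$, apply operation (b) repeatedly with these functions, and enumerate the resulting countable family.

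Convergence of $\mathbf S$ gives weak convergence of all finite-dimensional marginals of $Q$. This proves part 1. Taking a constant sequence shows that $\mathbf S(\mu)$ determines $Q(\mu)$. By induction on Definition 1, every statistic is then a function of $\mathbf S$. This proves part 2. □

**Lemma 5** (Behavior Depends Only on Surveys). *Fix a policy consistent with every environment in $\mathcal C$. On the worlds of these environments, the law of $(m_1,a_1,\dots,m_t)$ and the numbers $W_{t,a}(\mu)=P_\mu(\theta_t\in\Theta_S,\ a_t=a)$ are functions of $\mathbf S(\mu)$. If private beliefs are atomless throughout $\mathcal C$, these functions are continuous.*

*Proof.* The law of $m_1$ does not depend on $\mu$. Suppose the claim holds for the law of $(m_1,a_1,\dots,m_t)$. Then $\ell^t_\theta(m)$ is a function of $\hat{\mathbf S}_\theta$. In the atomless case it is continuous, because message probabilities are continuous and are positive in subjective worlds. We have

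$$P_\mu(a_t=a\mid m_t=m)=\phi_a(\mu)+\big\langle\mathbb 1\{\alpha(y+\ell_\theta^t(m))=a\}-\mathbb 1\{\alpha(y)=a\}\big\rangle_\mu,$$

$$W_{t,a}(\mu)=\sum_mP_\mu(m_t=m)\,\big\langle\mathbb 1\{\alpha(y+\ell_\theta^t(m))=a\}\big\rangle_\mu.$$

The brackets are integrals against $Q(\mu)$, so they are functions of $\mathbf S(\mu)$.

For continuity, let $\mathbf S(\mu_n)\to\mathbf S(\mu)$. Let $D$ be the countable set of forecasts $\hat{\mathbf S}_i$ in the corresponding environments. The measures $Q(\mu_n)$ and $Q(\mu)$ are concentrated on $\mathcal Y\times D$, and by Lemma 4 and the portmanteau theorem they converge weakly on that subspace. The integrands are continuous there except at ties, which are $Q(\mu)$-null. Hence the brackets converge.

Given $m_t$, the action $a_t$ is independent of the earlier record. Multiplying by the policy's message probabilities gives the claim for date $t+1$. □

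**Lemma 6** (Closed Sets). *Let $\mathbf T$ be a sequence of statistics, with values in a product of compact intervals. Let $C_1,C_2,\dots$ be closed subsets of this product, each labeled by a state. Suppose that, for every environment in $\mathcal C$ and every $\omega$, $\mathbf T(\mu^\omega)$ lies in some set labeled $\omega$ and in no set with another label. Then $\mathcal C$ is identified.*

*Proof.* Discard empty sets, and let $d$ metrize the product. Define

$$U_{n,v}(s)=\sum_{k\le n:\ C_k\text{ has label }v}2^{-k}\big(1-n\,d(s,C_k)\big)^+.$$

As $n\to\infty$, this converges to the sum of $2^{-k}$ over the sets labeled $v$ that contain $s$. At $s=\mathbf T(\mu^\omega)$, the limit is positive for $v=\omega$ and zero otherwise. Approximate $U_{n,v}$ uniformly within $1/n$ by a continuous function of finitely many coordinates. Composing with $\mathbf T$ gives the required statistic $V_{n,v}$. □

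**Proof of Theorem 2, Part 1.** Let $V_n$ identify $\mathcal C$, and write $\mathbf S^n=(S_1,\dots,S_n)$.

*Step 1: Announcements.* For each $n\ge N$, partition $[0,1]^n$ into $n^n$ cells of side $1/n$, and put $\eta_n=e^{-2n}/(Nn^n)$. Stage $n$ is an experiment, run on new agents, that estimates $(\mathbf S^n,V_n)$. By Theorem 1, it can be chosen so that the error exceeds $1/n$ with probability at most $\eta_n$ in every world of every $n$-regular environment. Call this event a failure. Take the estimate of $\mathbf S^n$ to lie in $[0,1]^n$. It includes an estimate $\tilde\phi$ of $\phi$.

The stage's announcement is a pair $(v,C)$ consisting of a state and a cell. Each pair is drawn with probability

$$\eta_n\exp(n\tilde\phi_v).$$

These probabilities sum to at most $e^{-n}$. With the remaining probability, the platform announces the *honest* pair, which is $\alpha(\tilde V_n)$ and the cell containing $\tilde{\mathbf S}^n$.

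In every world $\mu$ of an $n$-regular environment,

$$P_\mu(v,C)\ge\tfrac12\,\eta_n\,e^{n\phi_v(\mu)-1}. \tag{6}$$

If $C$ is at distance more than $1/n$ from $\mathbf S^n(\mu)$, then $(v,C)$ can be the honest pair only after a failure. In that case,

$$P_\mu(v,C)\le\eta_n\,e^{n\phi_v(\mu)+1}+\eta_n\le(e+1)\,\eta_n\,e^{n\phi_v(\mu)}. \tag{7}$$

*Step 2: Agents accept the announcement.* Fix an environment in $\mathcal C$, a $K$ for which it is $K$-regular, and a true state $\omega$. By the Borel–Cantelli lemma, almost surely all late stages have no failure and an honest announcement. By identification, late announcements have the form $(\omega,C)$, where every point of $C$ is within $2/n$ of $\mathbf S^n(\mu^\omega)$.

Take $v\ne\omega$ and a sociable $i$ with $\pi(i)>0$. By refutability and Lemma 4, $S_k(\hat\mu_i^v)\neq S_k(\mu^\omega)$ for some $k$. For large $n$, the cell $C$ is therefore at distance more than $1/n$ from $\mathbf S^n(\hat\mu_i^v)$. Apply (6) to $\hat\mu_i^\omega$ and (7) to $\hat\mu_i^v$:

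$$\log\frac{P_{\hat\mu_i^\omega}(\omega,C)}{P_{\hat\mu_i^v}(\omega,C)}\ge n\big(\phi_\omega(\hat\mu_i^\omega)-\phi_\omega(\hat\mu_i^v)\big)-4\ge\frac nK-4. \tag{8}$$

*Step 3: Scheduling.* Select agent $t$ independently with probability $1/(t+1)$. Selected agents fill the positions in the successive stages and receive the messages that those positions prescribe. Every other agent receives the announcement of the last completed stage, if there is one. This announcement is drawn when it is first needed and is then repeated. Each agent is also told whether she was selected and how many predecessors were.

All possible messages have positive probability in every world, so the policy is consistent with every environment. Stages have fixed lengths, and selection is independent of their records. The information about selection therefore cancels from all likelihood ratios. Selected agents behave as in Step 1, and the others have the log likelihood ratio on the left of (8).

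Almost surely, the selected dates form an infinite set of density zero. Thus $n\to\infty$, and (8) gives almost sure convergence along the other dates. The probability that agent $t$ is selected tends to zero, so (2) follows. □

**Proof of Theorem 2, Part 2.** Fix a remedy. Suppose $\hat\mu_i^v\sim\mu^\omega$ for some $v\ne\omega$ and some sociable $i$ with $\pi(i)>0$. By Lemma 5, $m_t$ has the same law in these two worlds. Hence

$$E_{\mu^\omega}\exp\big(\ell^t_{i,\omega}(m_t)-\ell^t_{i,v}(m_t)\big)=\sum_mP_{\hat\mu_i^\omega}(m_t=m)=1$$

for all $t$, which contradicts (2). So every environment in $\mathcal C$ is refutable.

Let $J_\omega\subset H$ be the set of values $\mathbf S(\mu^\omega)$ over $\mathcal C$, and let $J=\bigcup_\omega J_\omega$. By Lemma 5, $R_{t,v}=W_{t,v}/\sum_aW_{t,a}$ is a function on $J$. By (1) and (2), it tends to one on $J_v$ and to zero on $J_\omega$ for $\omega\ne v$. The sets $J_\omega$ are therefore disjoint.

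If private beliefs are atomless, each $R_{t,v}$ is continuous. The sets

$$J_{v,n}=\{s\in J:R_{t,v}(s)\ge2/3\text{ for all }t\ge n\}$$

are then closed relative to $J$, and their union over $n$ is $J_v$. Their closures in $H$, labeled by $v$, satisfy Lemma 6. □

**Proof of Corollary 1.** The preceding proof establishes refutability and disjointness of the $J_\omega$ without using atomlessness. Conversely, if the $J_\omega$ are countable and disjoint, apply Lemma 6 to their points and then apply Part 1 of Theorem 2. □

### A.3 Proof of Theorem 3

Let $G(\mu)$ be the distribution of $y$ on the event $\theta\in\Theta_S$. It is a finite measure on $\mathcal Y$, determined by a sequence of $[0,1]$-valued statistics $\Gamma_k=\langle g_k(y)\rangle_\mu$. For sociable $i$ and $j$, let $L_{ij}^\omega$ be the law of $c_j+\zeta_j$ under $\hat F_i^\omega$, and let $L_{ij}=(L_{ij}^\omega)_\omega$. Type $i$'s forecast of $G$ is

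$$\hat G_i=\sum_{j\in\Theta_S}\hat\pi_i(j)L_{ij}. \tag{9}$$

Let $w(y)=e^{-|y|^2}$. Since $d\hat F_i^v=e^{\zeta_{i,v}}\,d\hat F_i^1$ and $\zeta_{i,v}=y_v-c_{i,v}$,

$$c_{i,v}=\log\frac{\int e^{y_v}w(y)\,dL_{ii}^1}{\int w(y)\,dL_{ii}^v}. \tag{10}$$

Call sociable types $i$ and $j$ *peers* if $\hat G_i=\hat G_j$. Call an environment *separated* if every sociable $i$ has $\hat\pi_i(i)>0$, and $L_{ij}=L_{ii}$ for each of her peers $j$. Let $\mathcal C^*$ be the class of all separated, refutable environments that satisfy (3). This class depends only on $N$. By Theorem 2, it suffices to show that $\mathcal C^*$ is identified and contains almost all of the environments in Theorem 3.

*Step 1: A matching kernel.* On any finite-dimensional cube, choose finitely many continuous functions $\chi_l\ge0$ whose supports have diameter at most $1/n$ and which satisfy $\sum_l\chi_l^2=1$. Square roots of a partition of unity will do. Put

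$$\kappa_n(s,s')=\sum_l\chi_l(s)\chi_l(s'). \tag{11}$$

Then $\kappa_n(s,s)=1$, and $\kappa_n(s,s')=0$ if $|s-s'|>1/n$.

*Step 2: $\mathcal C^*$ is identified.* Write $\Gamma^n=(\Gamma_1,\dots,\Gamma_n)$. For sociable $i$, define

$$c^n_{i,v}=\log\frac{1/n+\big\langle\kappa_n(\hat\Gamma^n_i,\hat\Gamma^n_\theta)\,e^{y_v}w(y)\big\rangle_{\hat\mu_i^1}}{1/n+\big\langle\kappa_n(\hat\Gamma^n_i,\hat\Gamma^n_\theta)\,w(y)\big\rangle_{\hat\mu_i^v}}.$$

By (11), each bracket is a finite sum of terms, each of which is $\chi_l(\hat\Gamma_i^n)$ times a coordinate of type $i$'s forecast of a statistic. Thus $c_i^n$ is a bounded continuous function of her forecasts of finitely many statistics. This function does not depend on the environment.

In a separated environment and for large $n$, the kernel equals one when $\theta$ is a peer of $i$ and zero otherwise. The two brackets are then the two integrals in (10), each multiplied by the positive probability that $i$ assigns to her peers. Hence $c_i^n\to c_i$.

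Let $[y]_n$ truncate each coordinate of $y$ to $[-n,n]$. Then $V_n(\mu)=\langle[y]_n-c^n_\theta\rangle_\mu$ is a vector of statistics. By Assumption 2,

$$V_n(\mu^\omega)\to\sum_{i\in\Theta_S}\pi(i)\int\zeta_i\,dF^\omega. \tag{12}$$

By (3), the $\omega$th coordinate of this limit is strictly the largest.

*Step 3: Almost every profile is separated.* Fix the other primitives, which fixes every $L_{ij}$. For $i\ne j$, (9) shows that $\hat G_i=\hat G_j$ is an affine condition on the profile $(\hat\pi_k)$. It therefore holds either on a null set or at every profile.

In the second case, call $i$ and $j$ *permanent peers*. Holding $\hat\pi_j$ fixed and concentrating $\hat\pi_i$ first on $i$ and then on $j$ gives $L_{ii}=L_{ij}$. Concentrating $\hat\pi_i$ on $i$ and $\hat\pi_j$ on $j$ gives $L_{ii}=L_{jj}$, so $c_i=c_j$ by (10).

Outside a null set, every $\hat\pi_i$ has full support and all distinct peers are permanent. The environment is then separated, and its peer classes do not depend on the profile.

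*Step 4: Almost every profile is refutable.* Take a profile outside that null set, and suppose $\hat\mu_i^v\sim\mu^\omega$ with $v\ne\omega$. By Lemma 4, the two worlds give the same joint distribution to $(y,\hat G_\theta)$. In particular, $\hat\pi_i(P)=\pi(P)$, where $P$ is the peer class of $i$. If $P\ne\Theta$, this equation confines the profile to a further null set.

If $P=\Theta$, all types are sociable and have the same bias, and $\hat G_i=L_{ii}$. Equating the means of $y_\omega-y_v$ in the two worlds gives

$$\sum_j\pi(j)\int(\zeta_{j,\omega}-\zeta_{j,v})\,dF^\omega=\int\log\frac{d\hat F_i^\omega}{d\hat F_i^v}\,d\hat F_i^v\le0,$$

by Jensen's inequality. This contradicts (3). Hence almost every profile that satisfies Assumption 1 gives an environment in $\mathcal C^*$. □

### A.4 Proofs from Section 5

In each case, I verify the conditions of Theorem 2, Part 1.

**Proof of Proposition 1.** The statistics $V_n(\mu)=\langle[y]_n-c\rangle_\mu$ satisfy (12), so the class is identified.

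Now suppose that sociable types have bias $c$ and know the signal distributions. Assumption 1 implies $F^\omega\ne F^v$ for $v\ne\omega$. Each integral in (3) is therefore a positive Kullback–Leibler divergence. Moreover, $\langle(y_\omega-c_\omega)-(y_v-c_v)\rangle$ is positive in $\mu^\omega$ and nonpositive in $\hat\mu_i^v$. Hence $G(\mu^\omega)\neq G(\hat\mu_i^v)$, and the environment is refutable. □

**Proof of Proposition 2.** Put

$$V_{n,v}(\mu)=\big\langle\kappa_n\big(\mathbf S^n(\mu),\mathbf S^n(\hat\mu_\theta^v)\big)\big\rangle_\mu.$$

This is a statistic by (11). By Lemma 4, $V_{n,v}(\mu^\omega)$ converges to $\pi\{i\in\Theta_S:\hat\mu_i^v\sim\mu^\omega\}$. The correct type makes this limit positive for $v=\omega$. Refutability makes it zero for $v\ne\omega$. □

In the class of Proposition 3, all sociable types have the same evidence function $\zeta$. Let $Z^\omega$ be its law under $F^\omega$, and let $*$ denote convolution.

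**Lemma 7** (Reweighting Cannot Mimic Another State). *Let $\beta$ and $\beta'$ be positive measures on $\mathcal Y$ with the same nonempty finite support. If private beliefs are atomless and $v\ne\omega$, then $\beta*Z^\omega\ne\beta'*Z^v$.*

*Proof.* Suppose equality holds, and project all measures by $y\mapsto y_\omega-y_v$. If $Z^v$ projects to $\lambda$, then $Z^\omega$ projects to $e^x\,d\lambda(x)$. The projections of $\beta$ and $\beta'$ have a common rightmost support point $b$, with masses $p>0$ and $p'>0$.

If the support of $\lambda$ is unbounded above, comparing the masses of $(b+x,\infty)$ gives

$$p\,e^x\lambda(x,\infty)\le\beta'(\mathcal Y)\,\lambda(x,\infty).$$

This is false for large $x$.

Otherwise, let $\bar x$ be the maximum of the support of $\lambda$. For small $\delta>0$, only the point $b$ contributes to either convolution on $(b+\bar x-\delta,b+\bar x]$. Thus $p\,e^x=p'$ for $\lambda$-almost every $x\in(\bar x-\delta,\bar x]$. This interval has positive $\lambda$-measure, so $\lambda$ has an atom, a contradiction. □

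**Proof of Proposition 3.** Let $\beta=\sum_{j\in\Theta_S}\pi(j)\delta_{c_j}$ and $\hat\beta_i=\sum_{j\in\Theta_S}\hat\pi_i(j)\delta_{c_j}$. These measures have the same support. Since $G(\mu^\omega)=\beta*Z^\omega$ and $G(\hat\mu_i^v)=\hat\beta_i*Z^v$, Lemma 7 gives refutability.

For identification, define the average forecast $\bar G^v(\mu)=\langle G(\hat\mu_\theta^v)\rangle_\mu$. In a true world, $\bar G^v=\bar\beta*Z^v$, where $\bar\beta=\sum_{i\in\Theta_S}\pi(i)\hat\beta_i$ has the same support as $\beta$.

The tuple $(G,\bar G^1,\dots,\bar G^N)$ lies in the space of $(N+1)$-tuples of subprobability measures on $\mathcal Y$, which is compact in the vague topology. Integration against a countable dense family of compactly supported continuous functions maps this space continuously and injectively into a product of compact intervals. Each coordinate of this map is a statistic. Lemma 6 can therefore be applied to closed sets of tuples.

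For positive integers $k$ and $n$, let $C_{v,k,n}$ be the set of tuples that satisfy

$$\Big(\sum_{l=1}^kp_l\delta_{x_l}\Big)*G=\Big(\sum_{l=1}^kp'_l\delta_{x_l}\Big)*\bar G^v$$

for some points $x_l\in\mathcal Y$ with $|x_l|\le n$ and some weights $p_l,p_l'\in[1/n,1]$. Label this set $v$. It is closed, because the parameters range over a compact set and both sides are jointly continuous in the parameters and the tuple.

In the true world $\mu^\omega$, we have $\bar\beta*G=\beta*\bar G^\omega$. The tuple therefore lies in some set labeled $\omega$. If it also lay in a set labeled $v\ne\omega$, then

$$\Big(\sum_lp_l\delta_{x_l}\Big)*\beta*Z^\omega=\Big(\sum_lp'_l\delta_{x_l}\Big)*\bar\beta*Z^v.$$

The finitely supported factors on the two sides have the same support, which contradicts Lemma 7. By Lemma 6, the class is identified. □
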